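# A horizon-free state augmentation for stochastic optimal control with reach-avoid gated rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon stochastic control in which the cumulative reward is paid only if the trajectory satisfies a reach-avoid specification, and the specification may fail with probability at most $\rho$. Ni and Kamgarpour asked which state augmentation makes Markov policies sufficient for this problem. No finite augmentation is exact, so we determine how much a finite one must lose. If the absolute rewards along a trajectory sum to at most $B$, then $m$ auxiliary states suffice to satisfy the constraint exactly and lose only $O(B\rho\ln(e/\rho)/m)$. This holds on Borel spaces and for every horizon $H$. For $m\ge\ln^2(e/\rho)$, we prove that the worst-case loss is
$$\Theta\big(B\rho\ln(e/\rho)\min\{1/m,\;H/m^2\}\big).$$
The upper bound comes from a dynamic program whose pruning errors do not accumulate over time. Reward counters chosen without a model permit safe learning, but their best rate is $m^{-1/2}$.

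## 1 Introduction

A reach-avoid constraint requires a stochastic system to reach a goal without leaving a safe set, with a prescribed probability. When expected cumulative reward is maximized under this constraint, the controller needs to remember very little. One auxiliary variable with three values makes Markov policies optimal [1, 2]. Ni and Kamgarpour [1] used this fact to learn a controller from trajectories while keeping every iterate feasible.

That formulation pays rewards on failed trajectories too, so the optimal controller may fail on purpose. To remove the incentive, [1] proposed paying the cumulative reward only on success. We call this reward *gated*. They left two questions open: whether Markov policies suffice for the gated objective and, if not, which augmentation does.

Gating couples the past to the future, because a controller that has earned more has more to lose. For related objectives in verification, optimal schedulers are known to depend on the accumulated reward [4, 5]. Recently, Schmid et al. [3] solved a cost version of the constrained problem by appending the accumulated cost to the state. This augmentation is exact but infinite, and their discretization analysis concerns the safety probability. It leaves open whether a small finite augmentation survives gating.

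Standard tools give three bounds on the loss with $m$ auxiliary states. Rounding the accumulated reward at every step gives order $H/m$. Point-based dynamic programming [6, 7], combined with optimal approximation of convex functions [8], gives $H/m^2$. Unbiased random rounding, as in [9, 10], gives $m^{-1/2}$. None of them is optimal for long horizons. Memory lower bounds are known for streaming sums [12] and partially observed control [13], but they do not address this problem.

Our contributions are the following.

1. We construct an augmentation with loss $O(B\rho\ln(e/\rho)/m)$, independent of the horizon and of the state and action spaces (Theorem 4.2, Point 1). The proof rests on a concave potential that pruning leaves unchanged (Proposition 4.1).
2. We prove a lower bound against all randomized, time-varying, model-dependent augmentations. For $m\ge\ln^2(e/\rho)$, it matches our upper bounds in $m$, $H$ and $\rho$ up to absolute constants (Theorem 4.2, Point 2).
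3. We show that no reward counter fixed in advance attains this rate. Random rounding is nearly the best such counter, and it reduces safe learning to the setting of [1] (Theorem 4.3).

Section 2 states the problem. Section 3 turns it into a recursion on convex functions. Section 4 presents the algorithm and the theorems, whose proofs are in the appendix. Section 5 lists what remains open.

### 1.1 Notation

The letters $c,C$ denote positive absolute constants that may change between lines. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. We set $z_+=\max\{z,0\}$. For a function $U$ on $\mathbb R$, we write $U^r=U(\cdot+r)$, and $I_gU$ is its piecewise linear interpolant on $g\mathbb Z$. The random variable $L$ has density $\frac12e^{-|u|}$.

## 2 Problem formulation

Consider a Markov decision process (MDP) with Borel state and action spaces $\mathcal S,\mathcal A$, horizon $H$, kernel $P$ and a fixed initial state. The stage rewards $r_t(s,a)$ and the terminal reward $r_H(s)$ are bounded Borel functions of either sign. Along a trajectory we abbreviate them to $r_t$ and put $R=\sum_{t=0}^Hr_t$.

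Let $\mathcal C$ be the event that the trajectory reaches a Borel goal set by time $H$ without first leaving a Borel safe set. As in [1, 2], let $y_t\in\{0,1,2\}$ record whether the specification is violated, undecided or satisfied. We work with the state $x_t=(s_t,y_t)$ and also write $P$ for its kernel. With $F(x)=\mathbf 1_{y\ne2}$, define
$$J(\pi)=\mathbb E^\pi[R\,\mathbf 1_{\mathcal C}],\qquad p(\pi)=1-\mathbb P^\pi(\mathcal C)=\mathbb E^\pi F(x_H).$$

**Problem 2.1.** Given $\rho\in(0,1]$, solve
$$J^*=\sup_\pi J(\pi)\quad\text{s.t.}\quad p(\pi)\le\rho$$
over all randomized history-dependent policies.

Throughout, $\kappa=\ln(e/\rho)$.

**Assumption 2.2.**

1. The set $\mathcal A$ is compact. For every $s$ and every Borel set $D$, both $P(D\mid s,a)$ and $r_t(s,a)$ are continuous in $a$.
2. Some policy $\pi_0$ has $p(\pi_0)<\rho$.
3. Under every policy, $\sum_{t=0}^H|r_t|\le B$ almost surely.

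The first two points are the assumptions of [1]. The third fixes the scale, and holds there with $B=H+1$.

**Definition 2.3.** An *$m$-state policy* maintains a memory $i_t\in\{1,\dots,m\}$ with an arbitrary initial law. It draws $a_t$ from a Borel kernel given $(t,x_t,i_t)$, and $i_{t+1}$ from a Borel kernel given $(t,x_t,i_t,a_t,x_{t+1})$. Let $J_m$ be the supremum of $J$ over feasible $m$-state policies.

These are the Markov policies on any augmentation of $x$ by $m$ values.

### 2.1 Necessity of further memory

We will use the following *gamble* several times. At time $H-1$, the state shows only a number $\theta$. One action enters the goal. The other fails with probability $1/2$, and otherwise enters the goal with bonus $\theta_+$. If the reward earned so far is $W$, the second action gains $(\theta_+-W)/2$ in expectation.

**Example 2.4.** The system pays a reward $W$ uniform on $[0,1]$ and moves to a fixed state. It then offers the gamble with an independent uniform $\theta\in[0,1]$. Take $\rho=1/4$. Gambling exactly when $\theta>W$ is feasible and optimal.

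For an $m$-state policy, let $\hat W$ be the conditional mean of $W$ given the memory at the fixed state. Since $\hat W$ takes at most $m$ values, the policy loses at least
$$\tfrac12\mathbb E\big[(\theta-W)_+-(\theta-\hat W)_+\big]=\tfrac14\mathbb E(W-\hat W)^2\ge\frac1{48m^2}.$$

Thus neither the augmentation of [1] nor any other finite one is exactly sufficient. The quantity to understand is $J^*-J_m$.

## 3 Formulation as a recursion on convex functions

Let $\mathcal U$ be the set of convex functions on $\mathbb R$ with slopes in $[-1,0]$. Since
$$J(\pi)-\lambda p(\pi)=\mathbb E^\pi[R-(\lambda+R)F(x_H)],$$
the multiplier and the past rewards enter through one number $w$, the amount lost on failure.

Start from the single line $U_H(x,w)=r_H(x)(1-F(x))-wF(x)$. For $t<H$, define
$$Q_t(x,w)=\max_a\Big\{r_t(x,a)+\int U_{t+1}\big(x',w+r_t(x,a)\big)P(dx'\mid x,a)\Big\}.\tag{1}$$
Choose a finite set $G_t(x)\subset\mathbb R$ of *nodes*. For each node $v$, take a maximizer $a$ of (1) at $w=v$. For each $x'$, take a stored line $\ell_{x'}$ of $U_{t+1}(x',\cdot)$ that is highest at $v+r_t(x,a)$. Then store the line
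$$\ell(w)=r_t(x,a)+\int\ell_{x'}\big(w+r_t(x,a)\big)P(dx'\mid x,a).\tag{2}$$
Let $U_t(x,\cdot)$ be the maximum of the stored lines. This is the point-based backup of [7]. By induction, both functions belong to $\mathcal U$, and
$$U_t(x,\cdot)\le Q_t(x,\cdot),\quad\text{with equality on }G_t(x).\tag{3}$$

The expression in braces in (1) is Borel in $x$ and continuous in $(a,w)$. The measurable maximum theorem [16, Theorem 18.19] therefore gives a Borel maximizer. Our nodes will be Borel functions of $x$, and ties between lines are broken by index.

**Lemma 3.1.** If every $G_t(x)$ has at most $n$ nodes, then for each $\lambda$ some $n$-state policy has $J-\lambda p=U_0(x_0,\lambda)$.

*Proof.* The memory indexes a stored line. At that line, play the action used in (2), and on observing $x'$ switch to $\ell_{x'}$. Backward induction gives $\ell(w)=\mathbb E[R_t-(w+R_t)F(x_H)]$, where $R_t=\sum_{j\ge t}r_j$. Start from the line that is highest at $\lambda$. ∎

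**Lemma 3.2.** Let $\eta>0$. Suppose that for each $\lambda\ge0$ there is an $n$-state policy $\pi_{(\lambda)}$ such that
$$J(\pi_{(\lambda)})-\lambda p(\pi_{(\lambda)})\ge J(\pi)-\lambda p(\pi)-\eta\quad\text{for all feasible }\pi.$$
Then $J_{3n}\ge J^*-2\eta$.

*Proof.* Suppose that the convex hull of the points $(p(\pi_{(\lambda)}),J(\pi_{(\lambda)}))$ misses the quadrant $\{p\le\rho,\ J\ge J^*-2\eta\}$. Separation gives a nonzero pair $\alpha,\alpha'\ge0$ such that $\alpha J-\alpha'p\le\alpha(J^*-2\eta)-\alpha'\rho$ on the hull.

If $\alpha>0$, this contradicts the hypothesis at $\lambda=\alpha'/\alpha$. If $\alpha=0$, then $p(\pi_{(\lambda)})\ge\rho$ for all $\lambda$, which contradicts the hypothesis for $\pi_0$ as $\lambda\to\infty$.

By Carathéodory's theorem, a mixture of three of the policies lies in the quadrant. The initial memory records which one is drawn. ∎

It remains to choose the nodes.

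## 4 Adaptive grid approach

The usual analysis adds up the errors $Q_t-U_t$ over all $H$ stages. We instead use nested dyadic grids and charge error only when a reward shifts the value function against the grid. The total shift is at most $B$, whatever the horizon.

### 4.1 Choosing the grid

For $U\in\mathcal U$, let $f_U=-U'_+$, and let $\mu_U=U''$ be the curvature measure. For a value function, $f_U$ is a failure probability. Define the smoothed quantities
$$M_U(w)=\int e^{-|z-w|}\mu_U(dz),\qquad\beta_U(w)=\rho+\mathbb Ef_U(w+L).$$
Each changes by a factor of at most $e^{|u|}$ when $w$ moves by $u$, and $\beta_U'=-M_U/2$. Consequently,
$$M_U\le2\beta_U,\qquad\sum_{j\in\mathbb Z}\frac{M_U(j)}{\beta_U(j)}\lesssim\int\frac{M_U}{\beta_U}\le2\ln(1+1/\rho)\le2\kappa.\tag{4}$$

Fix a power of two $\varepsilon\le1/2$ and a small absolute constant $c_0$. Let $g_j$ be the largest power of two that is at most $1$ and satisfies $g_jM_U(j)\le c_0\varepsilon\beta_U(j)$. The grid of $U$ is
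$$\Gamma(U)=\bigcup_{j\in\mathbb Z}\big(g_j\mathbb Z\cap[j,j+1]\big).$$
It is fine where the logarithm of the failure probability changes quickly. Its use is justified by the following result.

**Proposition 4.1.** For suitable absolute constants $c_0,C_1$, there is a map $\Phi$ from $\mathcal U$ to functions on $\mathbb R$, depending on $\varepsilon$ and $\rho$, with these properties.

1. *Concavity.* We have $\Phi(U+z)=\Phi U+z$ for constants $z$. For a random $U\in\mathcal U$ with bounded $U(0)$, we have $\Phi(\mathbb EU)\ge\mathbb E\Phi U$.
2. *Locality.* For all $U,V,w$ there is a random variable $Y$ with $\mathbb P(|Y|>u)\lesssim e^{-u/2}$ and
$$\Phi U(w)-\Phi V(w)\le\mathbb E(U-V)(w+Y).$$
In particular, $\Phi$ is monotone. Moreover,
$$U(w+2\kappa)-C\rho\le\Phi U(w)\le U(w-2\kappa)+C\rho.$$
3. *Shifts.* For all $r$ and $w$,
$$\Phi(U^r)(w)\ge\Phi U(w+r+C_1\varepsilon|r|)-C_1\varepsilon\rho|r|.$$
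4. *Pruning.* If $U,Q\in\mathcal U$ and $U\le Q$ with equality on $\Gamma(Q)$, then $\Phi U=\Phi Q$.

When values are measured through $\Phi$, averaging, maximizing and pruning cause no loss. Only shifts do. This parallels mergeable summaries [11], whose accuracy survives any number of merges.

### 4.2 Planning algorithm

Rescale the rewards so that $B=\kappa/\varepsilon$. Given $\lambda$, set $w_-=\lfloor\lambda-6B\rfloor$ and $w_+=\lceil\lambda+6B\rceil$. For $U\in\mathcal U$, let $\overline U\in\mathcal U$ agree with $U$ on $[w_-,w_+]$, and continue with slope $-1$ to the left and slope $0$ to the right.

> **Algorithm 1**
>
> **Input:** multiplier $\lambda\ge0$ and accuracy $\varepsilon$.
> 1. For $t=H-1,\dots,0$ and each state $x$:
>    - compute $Q_t(x,\cdot)$ from (1);
>    - set $G_t(x)=\Gamma\big(\overline{Q_t(x,\cdot)}\big)\cap[w_-,w_+]$;
>    - store the lines (2), and let $U_t(x,\cdot)$ be their maximum.
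> 2. Return the policy of Lemma 3.1.

We have $1/g_j\le1+2M(j)/(c_0\varepsilon\beta(j))$, so (4) gives
$$|G_t(x)|\lesssim\kappa/\varepsilon\quad\text{for all }t,x,\lambda.\tag{5}$$

### 4.3 Memory analysis

We can now state the main result.

**Theorem 4.2.** Let $m\ge1$, $\rho\in(0,1]$ and $\gamma=\min\{1/m,\,H/m^2\}$.

1. Under Assumption 2.2,
$$J^*-J_m\le CB\rho\kappa\gamma.$$
2. For every $H\ge6$, there is an MDP with two actions and nonnegative rewards, satisfying Assumption 2.2, in which every $m$-state policy $\pi$, feasible or not, has
$$J^*-J(\pi)\ge cB\rho\min\{\kappa\gamma,\sqrt\gamma\}.$$

Hence, for $m\ge\kappa^2$ and $H\ge6$, the worst-case loss is $\Theta(B\rho\kappa\gamma)$.

For Point 1, we follow the potential of $U_t$ along the trajectory of an arbitrary feasible policy. The term $H/m^2$ comes from the usual stagewise analysis. The horizon-free term $1/m$ is the new part.

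For Point 2, we place random rewards at many scales in front of a gamble. If the memory retained their sum accurately, its estimate of the sum would be spread out at every scale. An estimate with only $m$ values cannot be. The smoothing step adapts an idea of Fournier and Printems [14].

### 4.4 Learning without a model

Algorithm 1 uses the kernel $P$. A model-free learner would prefer to fix its augmentation first. Call a memory a *counter* if its update reads only $(t,i_t,r_t)$ and is chosen, with its initial law, knowing only $m,H,B,\rho$. Actions may still depend on $(t,x_t,i_t)$. Any fixed grid for the accumulated reward is a counter.

For $m\ge5$, let $n=\lfloor(m-1)/4\rfloor$. The *rounding counter* starts at $z_0=0$. At each step it rounds $r_t$ without bias to an adjacent multiple of $B/n$, adds the result to $z_t$, and clips the sum to $[-2B,2B]$. Give the MDP on $(x,z)$ the stage rewards $r_t$, and the terminal reward $r_H$ on success and $-z_H$ on failure. Let $\tilde J$ be its ordinary expected cumulative reward.

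**Theorem 4.3.**

1. With the rounding counter, every feasible policy satisfies $|\tilde J-J|\le CB\rho\sqrt{\kappa/m}$.
2. For each $m$ and all sufficiently large $H$, every $m$-state counter admits an MDP satisfying Assumption 2.2 in which all policies using that counter lose at least $cB\rho/\sqrt m$.

By Point 1, a safe learner for constrained MDPs, such as that of [1] under its hypotheses, can be run on $(x,z)$. The constraint is unchanged, so safe exploration is preserved. The optimality gap grows by only $O(B\rho\sqrt{\kappa/m})$. By Point 2, at fixed $B$ and $\rho$, counters need order $\varepsilon^{-2}$ states for accuracy $\varepsilon$, whereas Algorithm 1 needs order $\varepsilon^{-1}$.

**Discussion.** Because rewards may be negative, the upper bound covers two related problems under Assumption 2.2. The problem of [3] is obtained by negating the costs and adding a final action that discards the trajectory. To maximize $\mathbb E[R\mid\mathcal C]$ with $\rho<1$, subtract the optimal conditional value from $r_H$. Theorem 4.2 then gives a conditional loss of $O(B\rho\kappa\gamma/(1-\rho))$. The proof uses only that success is determined by $x_H$, so it also applies to specifications monitored by any deterministic finite automaton.

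## 5 Conclusions and future directions

Gating rules out an exact finite augmentation. Nevertheless, $O(\ln(e/\rho)/\varepsilon)$ auxiliary states achieve loss $\varepsilon B\rho$ at every horizon, and this size is optimal for small $\varepsilon$.

Two questions remain. Our bounds need not match when $m<\ln^2(e/\rho)$, and we do not know the true rate there. We also do not know how to learn an augmentation of the optimal size safely in continuous spaces.

## A Proofs

### A.1 Proof of Proposition 4.1

We drop the subscript $U$ when it is clear. Implicit constants in this subsection do not depend on $c_0$.

**Lemma A.1.** For $U\in\mathcal U$ and $0<g\le1$, put $\mu_g(y)=\mu([y-g,y+g])$. Then, for all $y$ and $r$,
$$0\le I_gU(y)-U(y)\le g\,\mu_g(y),\qquad I_gU(y)-I_g(U^r)(y-r)\le|r|\,\mu_g(y).$$
If $0\le\psi(u)\lesssim e^{-|u|}$, then $\int\psi(u)\mu_g(w+u)\,du\lesssim gM(w)$.

*Proof.* We have $I_gU(y)-U(y)=\int k(y,z)\mu(dz)$, where $k$ vanishes unless $y$ and $z$ lie in a common cell. In that case $k=d_1d_2/g$, where $d_1,d_2\le g$ are the distances from the segment between $y$ and $z$ to the two ends of the cell. This gives the first bound.

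The value $I_g(U^r)(y-r)$ is the interpolant of $U$ on $r+g\mathbb Z$, evaluated at $y$. Moving the grid by $r$ decreases one distance by $|r|$ and increases the other. If the decreasing distance is below $|r|$, then $k\le|r|$ already. In either case $k$ falls by at most $|r|$, which gives the second bound. The last claim follows from Fubini's theorem. ∎

**Construction.** Let $\xi$ be uniform on $[-\frac12,\frac12]$ and independent of $L$. The density $\varphi$ of $\xi+L$ satisfies $|\varphi'|\le\varphi\lesssim e^{-|u|}$. Put
$$SU(w)=\mathbb EU(w+\xi),\qquad TU(w)=\mathbb E\,I_1U(w+\xi+L),\qquad b=\rho-(TU)'.$$
Since $f(y+1)\le-(I_1U)'(y)\le f(y-1)$ almost everywhere, we have $b\asymp\beta$.

Call $g$ *admissible* if it is a power of two in $[2\varepsilon,1]$. Define
$$A_gU=(1-g^2)SI_gU+g^2TU-\varepsilon g\,b,$$
$$\Psi U=\min_{g\text{ admissible}}A_gU,\qquad\Phi U(w)=\mathbb E\,\Psi U(w+2L).$$
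Differentiating $TU$ under the integral gives
$$A_gU(w)=(1-g^2)\,\mathbb EI_gU(w+\xi)+\int(g^2\varphi-\varepsilon g\varphi')(u)\,I_1U(w+u)\,du-\varepsilon g\rho.\tag{6}$$
The weight in the integral lies between $\frac12g^2\varphi$ and $\frac32g^2\varphi$, and has total mass $g^2$. Hence
$$A_gU(w)=\mathbb EU(w+Y_{g,w})-\varepsilon g\rho,\tag{7}$$
where the law of $Y_{g,w}$ does not depend on $U$, and $\mathbb P(|Y_{g,w}|>u)\lesssim e^{-u}$.

Direct integration gives $\mathbb EU(w+L)-U(w)=M(w)/2$. With Lemma A.1, this shows that $TU-SU\asymp M$ and $0\le SI_gU-SU\lesssim g^2M$. Therefore
$$c\,g^2M\le A_gU-SU+\varepsilon g\,b\le Cg^2M.\tag{8}$$

**Point 1.** By (7), $\Phi$ is an average of minima of affine maps that commute with adding constants.

**Point 2.** At each point, use the smallest $g$ that attains $\Psi V$ to bound $\Psi U$ from above. Apply (7) and average over $2L$. This gives the comparison with the stated tail.

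Now take $V$ to be the constant $U(w-2\kappa)$. Then $\Phi V=V-\varepsilon\rho$, and
$$\mathbb E(U-V)(w+Y)\le\mathbb E(|Y|-2\kappa)_+\lesssim e^{-\kappa}\le\rho.$$
This proves the upper estimate on $\Phi U$. For the lower one, use the constant $U(w+2\kappa)$ and exchange the roles of $U$ and $V$.

**Point 3.** If $g$ attains $\Psi U(w)$, then $A_gU(w)\le A_{2\varepsilon}U(w)$. By (8) and (4), at $w$ we have
$$g^2M\lesssim\varepsilon gb+\varepsilon^2M\lesssim\varepsilon g\beta.$$
Thus every minimizer satisfies $gM\lesssim\varepsilon\beta$.

Let $g$ attain $\Psi(U^r)(w-r)$. The quantities $M$ and $\beta$ for $U^r$ at $w-r$ equal those for $U$ at $w$. Lemma A.1 and (6) give
$$\Psi U(w)\le A_gU(w)\le A_g(U^r)(w-r)+C|r|\,gM(w)\le\Psi(U^r)(w-r)+C\varepsilon|r|\beta(w).$$
The weights in (6) put mass at least $1/4$ to the left of the evaluation point. So, for $h\ge0$,
$$\Psi(U^r)(w-r-h)\ge\Psi(U^r)(w-r)+\tfrac h4f(w+1).$$

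Let $L'$ be an independent copy of $L$. The density of $2L+L'$ is at most $\mathbb Ee^{|L'-1|/2}<4$ times that of $2L+1$. Therefore
$$\mathbb E\beta(w+2L)\le\rho+4\,\mathbb Ef(w+2L+1).$$
Replace $w$ by $w+2L$ in the two inequalities for $\Psi$ and take expectations. With $h=C_1\varepsilon|r|$ and $C_1$ large, the gain involving $f$ absorbs the error involving $f$. We obtain
$$\Phi U(w)\le\Phi(U^r)(w-r-h)+C_1\varepsilon\rho|r|,$$
which is Point 3.

**Point 4.** Monotonicity gives $\Phi U\le\Phi Q$, so it suffices to show $\Psi U(w)\ge\Psi Q(w)$ for each $w$. Here $M,\beta,\mu,b$ refer to $Q$. Since $\mathbb Z\subset\Gamma(Q)$, we have $TU=TQ$, and $U$ has the same $b$.

Let $g_*$ be the largest $g_j$ among the blocks $[j,j+1]$ that meet $[w-\frac12,w+\frac12]$. Then $g_*M(w)\lesssim c_0\varepsilon b(w)$. For admissible $g\ge g_*$, the grids are nested, so $A_gU(w)=A_gQ(w)$.

Now let $g\le g_*/2$ be admissible. Then $g_*$ is admissible too. At a point of $\Gamma(Q)$, every supporting line of $U$ also supports $Q$. Hence $Q-U\le g_*\mu_{g_*}$ on $[w-\frac12,w+\frac12]$. By Lemma A.1 and (8), at $w$,
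$$A_gU\ge SU-\varepsilon gb\ge SQ-Cg_*^2M-\tfrac12\varepsilon g_*b,$$
$$A_{g_*}Q\le SQ+Cg_*^2M-\varepsilon g_*b.$$
For $c_0$ small enough, these give $A_gU(w)\ge A_{g_*}Q(w)\ge\Psi Q(w)$. ∎

### A.2 Proof of Theorem 4.2, Point 1

For every policy, there is a Markov policy with the same marginal laws of $(x_t,a_t)$ [17, Theorem 4.1]. The two policies have the same $p$ and the same $\mathbb ER$. Feasible policies satisfy $|J-\mathbb ER|\le B\rho$, so
$$J^*-J_1\le2B\rho.\tag{9}$$

**The bound $B\rho\kappa/m$.** Run Algorithm 1 with $C_1\varepsilon\le1$, in units where $B=\kappa/\varepsilon$. Fix a feasible policy $\pi$. Along its trajectory, define
$$w_0=\lambda+2\kappa,\qquad w_{t+1}=w_t+r_t+C_1\varepsilon|r_t|.$$
Then $|w_t-\lambda|\le3B$.

For $|r|\le B$, the functions $\overline{U^r}$ and $(\overline U)^r$ agree on $[\lambda-5B,\lambda+5B]$, and differ by at most $2|r|$ elsewhere. By locality, their potentials at $w_t$ differ by $O(|r|e^{-B})$. Moreover, $e^{-B}\le e^{-\kappa}e^{1-1/\varepsilon}\le\varepsilon\rho$.

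Let $V_t=\Phi\big(\overline{U_t(x_t,\cdot)}\big)(w_t)$. The endpoints $w_\pm$ are nodes, so (3) shows that $\overline{U_t}\le\overline{Q_t}$ with equality on all of $\Gamma(\overline{Q_t})$. The map $U\mapsto\overline U$ is affine and monotone. We apply the pruning property, then monotonicity and concavity, and finally the shift property:
$$\begin{aligned}V_t&=\Phi\big(\overline{Q_t(x_t,\cdot)}\big)(w_t)\\&\ge r_t+\int\Phi\big(\overline{U_{t+1}(x',\cdot)^{r_t}}\big)(w_t)\,P(dx'\mid x_t,a_t)\\&\ge r_t+\mathbb E^\pi[V_{t+1}\mid x_0,a_0,\dots,x_t,a_t]-C\varepsilon\rho|r_t|.\end{aligned}$$
The errors sum to at most $C\varepsilon\rho B=C\rho\kappa$. Using Point 2 of Proposition 4.1 at times $0$ and $H$, we get
$$U_0(x_0,\lambda)\ge\mathbb E^\pi\Big[\sum_{t<H}r_t+U_H(x_H,w_H+2\kappa)\Big]-C\rho\kappa.$$
Now $w_H+2\kappa\le\lambda+\sum_{t<H}r_t+(4+C_1)\kappa$, the function $U_H(x_H,\cdot)$ has slope $-F(x_H)$, and $p(\pi)\le\rho$. Hence
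$$U_0(x_0,\lambda)\ge J(\pi)-\lambda p(\pi)-C\varepsilon B\rho.$$
This inequality is invariant under rescaling. By (5) and Lemmas 3.1 and 3.2, $O(\kappa/\varepsilon)$ states give loss $O(\varepsilon B\rho)$. If $m\ge C\kappa$, choose $\varepsilon\asymp\kappa/m$. Otherwise use (9).

**The bound $B\rho\kappa H/m^2$.** Now take $B=1$. By (9), we may assume $m\ge18$. Put $n=\lfloor m/18\rfloor$ and $h=2\kappa/n^2$. By (9) again, we may assume $Hh\le1$.

For $Q=Q_t(x,\cdot)$, cut $[\lambda-2,\lambda+2]$ into cells of length $1/n$. Cut further where the monotone function $\ln(f_Q+\rho)$ crosses a multiple of $\kappa/n$. Use the midpoints of these at most $6n$ cells as nodes. We claim that
$$Q(w+h)\le U_t(x,w)+h\rho\quad\text{whenever }[w,w+h]\subset[\lambda-2,\lambda+2].$$
If $\kappa>n$, then $[w,w+h]$ contains a node, and the claim follows because both functions are nonincreasing. Otherwise, let $\ell$ be the line of a cell containing $w+h$, and let $-s$ be its slope. Inside that cell, $|f_Q-s|\le2(\kappa/n)(s+\rho)$. Thus
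$$Q(w+h)\le\ell(w+h)+h(s+\rho)=\ell(w)+h\rho.$$

Apply the claim and (1) along $w_t=\lambda+\sum_{j<t}r_j+th$. This gives $U_0(x_0,\lambda)\ge J(\pi)-\lambda p(\pi)-2Hh\rho$ for feasible $\pi$. Lemmas 3.1 and 3.2 finish the proof. ∎

### A.3 Proof of Theorem 4.2, Point 2

**The MDP.** Set
$$n=\min\{m,\lfloor H/2\rfloor-2\},\qquad K=\min\{\kappa,m/\sqrt n\},\qquad d=\frac K{500m}.$$
Then $n/m^2\asymp\gamma$ and $nd^2\le1$. Let $v(t)$ be the largest $k$ such that $25^k$ divides $t$. Put $\sigma_0=K/2$, and $\sigma_t=50d\cdot20^{v(t)}$ for $1\le t\le n$. Since $\sum_{t=1}^n20^{v(t)}\le5n$, we have $\sum_{t=0}^n\sigma_t\le K$.

Let $X_0,\dots,X_n$ be independent, where $X_t$ has density proportional to $e^z$ on $[0,\sigma_t]$. Write $W_t=X_0+\dots+X_t$ and $Z_t=\mathbb Ee^{-W_t}$.

The system visits states that show and pay $X_0,\dots,X_n$, with a blank state before and after each. Actions have no effect during this phase. The system then offers the gamble with an independent $\theta\in[0,K]$ satisfying
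$$\mathbb P(\theta>u)=qe^{-u}\quad(0\le u<K),\qquad q=e^{-\kappa}/Z_n\le1.$$
This uses horizon $2n+4$, and we pad to $H$ with initial blank states. The total reward is at most $2K$.

Never gambling is strictly feasible. Gambling exactly when $\theta>W_n$ fails with probability $qZ_n/2\le\rho$, so it is feasible and optimal.

Fix an $m$-state policy. Let $\hat W_t$ be the conditional mean of $W_t$ given the memory at the blank state after $X_t$. Put $\Lambda_t=\mathbb Ee^{-\hat W_t}/Z_t$ and $\eta=1-\Lambda_n$. For $t<0$, set $W_t=\hat W_t=0$ and $\Lambda_t=1$. For $w\in[0,K]$ we have $\mathbb E(\theta-w)_+=q(e^{-w}-e^{-K})$. The policy therefore loses at least
$$\tfrac12\mathbb E\big[(\theta-W_n)_+-(\theta-\hat W_n)_+\big]=\frac{\rho\,\eta}{2e}.\tag{10}$$
We will show that $\eta\gtrsim nd^2$.

**Lemma A.2.** The sequence $\Lambda_t$ is nonincreasing. Let $\nu_t(\phi)=\mathbb E[e^{-\hat W_t}\phi(\hat W_t)]/Z_t$. If $|\phi|\le1$ and $-1\le s<t$, then
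$$|\nu_t(\phi)|\le C(1+\operatorname{Lip}\phi)\sqrt{\Lambda_s-\Lambda_t}+\frac{\sup_I|\int_I\phi|}{\max_{s<j\le t}\sigma_j},$$
where $I$ ranges over bounded intervals.

*Proof.* Put $Y=\hat W_s+W_t-W_s$ and $\Delta=Y-\hat W_t$. Given the memory after $X_s$, later memories are independent of $W_s$. Hence $\Delta$ has mean zero given the memory after $X_t$. Also $\mathbb Ee^{-Y}=Z_t\Lambda_s$. It follows that
$$\Lambda_s-\Lambda_t=\mathbb ED/Z_t,\qquad D=e^{-\hat W_t}(e^{-\Delta}-1+\Delta)\ge0.$$
For $|\Delta|\le1$, we have $D\gtrsim e^{-\hat W_t}\Delta^2$. For $|\Delta|>1$, we have $D\gtrsim e^{-\hat W_t}+e^{-Y}$. Therefore
$$\big|e^{-Y}\phi(Y)-e^{-\hat W_t}\phi(\hat W_t)\big|\lesssim(1+\operatorname{Lip}\phi)\sqrt{e^{-\hat W_t}D}+D.$$
By Cauchy–Schwarz and $0\le\Lambda_t\le\Lambda_s\le1$, replacing $\hat W_t$ by $Y$ in $\nu_t(\phi)$ costs at most the first term.

After weighting by $e^{-Y}$, each $X_j$ with $s<j\le t$ is uniform on $[0,\sigma_j]$ and independent of $Y-X_j$. Integrating over $X_j$ first gives the second term. ∎

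**Summing over scales.** Fix $1\le t\le n$, and let $E$ be the set of at most $m$ values of $\hat W_t$. Define $\phi_0(z)=(1-\operatorname{dist}(z,E)/d)_+$. For $k\ge1$, let $\phi_k(z)$ be the average of $\phi_0$ over $[z,z+10^kd]$. These functions take values in $[0,1]$, and
$$\nu_t(\phi_0)=\Lambda_t,\qquad\operatorname{Lip}\phi_k\le\frac1{10^kd},\qquad\int\phi_k\le md,\qquad\Big|\int_I(\phi_k-\phi_{k+1})\Big|\le11\cdot10^kd.$$
Let $k_t$ be the least integer with $25^{k_t}>t$, and write
$$\phi_0=\sum_{k<k_t}(\phi_k-\phi_{k+1})+\phi_{k_t}.$$
Apply Lemma A.2 to the $k$th difference with $s=t-25^k$. The window $(s,t]$ contains a multiple of $25^k$, so the second term in the lemma is at most $\frac{11}{50}2^{-k}$. Apply the lemma to $\phi_{k_t}$ with $s=-1$. There the second term is at most $md/\sigma_0=1/250$. These terms sum to less than $1/2$, so
$$1-\eta\le\Lambda_t\le\frac12+C\sum_{k=0}^{k_n}\Big(1+\frac1{10^kd}\Big)\sqrt{\Lambda_{t-25^k}-\Lambda_t}.$$

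By monotonicity, $\sum_{t=1}^n(\Lambda_{t-25^k}-\Lambda_t)\le25^k\eta$. Average over $t$, and use Jensen's inequality and $5^{k_n}\le5\sqrt n$. This gives
$$\frac12\le\eta+C\sqrt\eta\,\Big(1+\frac1{d\sqrt n}\Big).$$
Since $nd^2\le1$, we conclude that $\eta\gtrsim nd^2\asymp K^2\gamma$. Finally, multiply the rewards by $B/(2K)$. By (10), the loss is at least
$$cB\rho K\gamma\asymp B\rho\min\{\kappa\gamma,\sqrt\gamma\}.\qquad∎$$

### A.4 Proof of Theorem 4.3

**Point 1.** Take $B=1$ and $W=\sum_{t<H}r_t$. Then $\tilde J-J=\mathbb E[(W-z_H)F(x_H)]$.

Under any policy, the partial sums of the rounding errors form a martingale. Its increments are bounded by $1/n$, and its predictable variation is at most $\sum_t|r_t|/n\le1/n$. Let $D$ be its maximal absolute value. Freedman's inequality [18] gives $\mathbb P(D\ge u)\le2\exp(-nu^2/(2+2u))$.

No clipping occurs when $D\le1$, so $|W-z_H|\le3\min\{D,1\}$. For a feasible policy,
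$$|\tilde J-J|\le3\int_0^1\min\{\rho,\,2e^{-nu^2/4}\}\,du\lesssim\rho\sqrt{\kappa/n}.$$

**Point 2.** We need a version in probability of the variance bound of Aldous and Shepp [15].

**Lemma A.3.** Run a time-homogeneous Markov chain on $m$ states for an independent geometric number $k\ge0$ of steps, and let $Z$ be its final state. Then $\mathbb P(|k-z|\le\sqrt m\mid Z)\le0.9$ for all $z>21m$.

*Proof.* Cut the path at the last visit to its initial state, then at the last visit to the state that follows, and so on. This gives a self-avoiding path $v_0,\dots,v_l=Z$ with $l<m$, and a loop at each $v_j$ that avoids $v_0,\dots,v_{j-1}$. The decomposition is a bijection, and path probabilities factor over steps. Given the self-avoiding path, the loops are therefore independent, and each consists of a geometric number of i.i.d. excursions.

Condition on that path. The length of loop $j$ has characteristic function $\chi_j=(1-p_j)/(1-p_j\psi_j)$, with $p_j\in[0,1)$ and $|\psi_j|\le1$. Thus $\operatorname{Re}(1/\chi_j)\ge1$. Its continuous argument $\alpha_j\in(-\pi/2,\pi/2)$ satisfies $|\chi_j|\le\cos\alpha_j\le e^{-\alpha_j^2/2}$. The characteristic function $\chi$ of $k-l$ has argument $\alpha=\sum_j\alpha_j$, and so $|\chi|\le e^{-\alpha^2/(2m)}$.

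Suppose that $|k-z|\le\sqrt m$ with conditional probability above $0.9$. For $0\le\omega\le1/(10\sqrt m)$, we then have $|e^{-\mathrm i\omega(z-l)}\chi(\omega)-1|\le0.3$. This forces $|\alpha(\omega)|\le\sqrt m$ and, by continuity, $|\alpha(\omega)-\omega(z-l)|\le1$. At the largest such $\omega$ we get $z-l\le20m$, a contradiction. ∎

Choose the geometric law and an integer $N\asymp m$ so that $\mathbb P(k\le21m)\le0.01$ and $\mathbb P(k>N)\le0.01$. Measure rewards in units of $B/(4N)$.

For $1\le t<t'\le H-2$, let $\mathsf P_{t,t'}$ be the counter's transition matrix from time $t$ to time $t'$ when one unit is paid at $t$ and nothing else. Color each pair by the nearest point of a fine finite net of stochastic matrices. For large $H$, Ramsey's theorem gives times $t_0<\dots<t_N$ such that all $\mathsf P_{t_i,t_j}$ are arbitrarily close to one matrix $\mathsf P$.

The MDP draws $k$. If $1\le k\le N$, it pays one unit at each of $t_0,\dots,t_{k-1}$. Otherwise it pays nothing and succeeds. In the first case, the memory at $t_N$ has, up to an arbitrarily small error in total variation, the law of the state $Z$ after $k$ steps of $\mathsf P$. Later memories carry no further information about $k$.

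Let $k'$ be a conditionally independent copy of $k$ given $Z$. By Lemma A.3,
$$\mathbb P\big(|k-k'|>\sqrt m,\ 1\le k,k'\le N\big)\ge0.05.$$
Hence, for some $j\ge0$ with $h=2^j\sqrt m\le N$,
$$\mathbb P\big(h<|k-k'|\le2h,\ 1\le k,k'\le N\big)\ge2^{-j}/40.$$

When $1\le k\le N$, the MDP offers the gamble with probability $\rho$, with $\theta$ uniform on $[k-2h,k+2h]$. Otherwise it succeeds. The total reward is at most $4N$ units, and every policy is strictly feasible.

Consider $\theta$ in the middle third between $k$ and $k'$. A decision based on $(\theta,Z)$ is wrong for one of the two values, at a cost of at least $h/6$. By the symmetry between $k$ and $k'$, the loss is at least
$$\rho\cdot\frac{2^{-j}}{40}\cdot\frac12\cdot\frac{h/3}{4h}\cdot\frac h6\gtrsim\rho\sqrt m$$
units. This is of order $B\rho/\sqrt m$. For a fine enough net, the error in total variation costs at most half of it. ∎
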